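# Partially Contaminated Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamijima and Ito studied online convex optimization in dimension $d$ when $k$ of the $T$ losses fail to be exp-concave. Contamination adds $\sqrt{kd\log T}$ to their regret bound under gradient feedback, but only $\sqrt k$ when contaminated rounds are identified. We study a more general model: each loss is an exp-concave function plus a convex $\varepsilon_t$-Lipschitz function, with $\sum_t\varepsilon_t^2\le k$. Both bounds remain valid, and we determine how far the first can be improved in this model. Consider the unit ball, bounded gradients, constant exp-concavity, and a sufficiently large polynomial horizon. For deterministic algorithms that see one gradient per round, the term $\sqrt{kd\log T}$ is optimal when $d\ge4$, including its logarithm. For randomized algorithms against an oblivious adversary, the minimax regret is
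$$\tilde\Theta\big(d+\min\{\sqrt{kd},\,d^2\}+\sqrt k\big).$$
Thus the factor $\sqrt d$ is unavoidable up to $k=d^3$. The regret then stays at $d^2$ until $k=d^4$, after which the contamination costs only $\sqrt k$.

## 1 Introduction

In online convex optimization (OCO), a learner chooses a point in each of $T$ rounds and then incurs a convex loss. The optimal regret is of order $\sqrt T$ in general and $(d/\alpha)\log T$ for $\alpha$-exp-concave losses.

Kamijima and Ito (2024) introduced the intermediate *contaminated* case, where $k$ of the losses are merely convex. They showed that MetaGrad, which needs only gradients, pays an extra $O(\sqrt{kd\log T})$. An algorithm that is told the class of each past loss pays the optimal $O(\sqrt k)$. They asked whether this gap can be closed and suggested that the upper bound is loose.

Their motivating examples are mini-batch losses, where contamination affects individual samples. One bad sample can destroy the exp-concavity of a batch while contributing little to its gradient. This suggests measuring how much of each loss is contaminated. Both upper bounds extend to that model, and we show that the gap between them is then real.

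**Table 1.** Minimax regret for partially $k$-contaminated $\alpha$-exp-concave losses on the unit ball, with gradient bound $1$, $\alpha\le1$, $k\le T$, and an oblivious adversary. The notation $\tilde\Theta$ hides powers of $\log T$.

| Learner | Minimax regret | Conditions for the lower bound |
|---|---|---|
| One gradient, deterministic | $\Theta(\frac d\alpha\log T+\sqrt{kd\log T})$ | $d\ge4$, $T\ge C\max\{d^4/\alpha^4,(kd)^2\}$ |
| One gradient, randomized | $\tilde\Theta(\frac d\alpha+\min\{\sqrt{kd},\frac{d^2}\alpha\}+\sqrt k)$ | $T\ge Cd^{10}/\alpha^4$ |
| Gradients of both parts revealed | $\Theta(\frac d\alpha\log T+\sqrt k)$ | $T\ge Cd^4/\alpha^4$ |

### 1.1 Our Contribution

We prove four results for partial contamination, under the conditions of Table 1.

(i) No deterministic one-gradient algorithm improves the MetaGrad bound by more than a constant factor (Section 4.1).

(ii) Every randomized one-gradient algorithm has worst-case expected regret $\Omega(\min\{\sqrt{kd},\,d^2/(\alpha\log T)\})$ (Section 4.2). This is our main result.

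(iii) A randomized algorithm that knows neither $k$ nor $\alpha$ has expected regret $\tilde O(d^2/\alpha+\sqrt k)$. Hence the saturation in (ii) belongs to the problem itself (Section 5).

(iv) Revealing the gradients of the two parts restores the rate $(d/\alpha)\log T+\sqrt k$ (Section 6). For $\alpha=1$ and $d^2\le k\le d^3$, this information is worth a factor $\sqrt d$, up to logarithms.

The instances in (i) and (ii) spread the contamination over many rounds. They do not settle the original question in which only $k$ rounds are affected.

For (ii), we let the minimizer of the expected loss follow a random walk. The learner pays $\Omega(d/\alpha)$ after each step. Ordinarily this bounds only dynamic regret. However, a small convex term lets us flatten each loss along the segment from the current position of the walk to its endpoint, which turns dynamic regret into static regret. We conceal the segment with a convex-hull construction and an identity for the Student distribution.

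For (iii), the learner perturbs its decisions and estimates the curvature that is actually present. The estimate is symmetrized so that the variance caused by contamination does not acquire an extra factor $d$.

## 2 Related Work

The closest work is Kamijima and Ito (2024). Propositions 5.1 and 6.1 below adapt their two upper-bound arguments, and Proposition 4.1 is their lower bound in our normalization. Varying strong convexity was studied by Bartlett et al. (2007) and Charikar et al. (2026) when curvature is observable, and by Asgari (2026) under gradient feedback. We know of no earlier lower bound for the model considered here beyond the additive one in Proposition 4.1.

Our algorithm combines two existing techniques. The first is to follow a quadratic leader on the cone over the decision set, as in Asgari (2026) and Yang et al. (2026). The second is to update a precision matrix with estimated Hessians of Gaussian-smoothed losses. It comes from bandit convex optimization (Lattimore and György 2023, Fokkema et al. 2024, Bakhtiari et al. 2026). The reweighting in Lemma 5.3 is in the spirit of the kernel method of Bubeck et al. (2017).

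Rajaraman and Han (2026) prove bandit lower bounds by placing the minimizer in a hidden tube. We also hide a thin region of low loss, but we must hide it from gradient observations while keeping each realized loss nearly exp-concave.

## 3 Problem Setting

### 3.1 OCO Framework and Assumptions

Throughout, $\mathcal X$ is the closed Euclidean unit ball of $\mathbb R^d$, $T\ge2$, and $0<\alpha\le1$. The letters $c,C$ denote positive absolute constants whose values may change. We write $\|v\|_A^2=v^\top Av$.

The losses $f_1,\dots,f_T$ are fixed before play. The learner chooses $x_t\in\mathcal X$, and its regret is
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$
A *first-order* algorithm observes only $\nabla f_t(x_t)$ in round $t$. Our lower bounds allow it to know $T$, $k$ and $\alpha$.

A function $h$ is $\alpha$-exp-concave if $e^{-\alpha h}$ is concave. We need two facts about such functions.

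**Lemma 3.1** (Hazan 2016). *If $h$ is $\alpha$-exp-concave and $\|\nabla h\|\le1$ on $\mathcal X$, then for $0<\gamma\le\alpha/4$ and $x,u\in\mathcal X$,*
$$h(x)-h(u)\le\langle\nabla h(x),x-u\rangle-\tfrac\gamma2\langle\nabla h(x),x-u\rangle^2 .$$

**Lemma 3.2.** *For $\|a\|\le1/8$ and $\mu\in\mathcal X$, the function*
$$h_{a,\mu}(x)=\langle a,x-\mu\rangle+2\alpha\langle a,x-\mu\rangle^2$$
*is $\alpha$-exp-concave on $\mathcal X$, with gradient norm at most $1/4$.*

*Proof.* Its gradient is $\lambda a$ for some $\lambda\in[0,2]$. Its Hessian $4\alpha aa^\top$ therefore dominates $\alpha\nabla h\nabla h^\top$. ∎

### 3.2 Partially Contaminated Case

**Definition 3.3.** A sequence $(f_t)$ is *partially $k$-contaminated $\alpha$-exp-concave* if $f_t=h_t+\varphi_t$, where $h_t$ is $\alpha$-exp-concave, $\varphi_t$ is convex, both are differentiable, $\|\nabla h_t\|+\|\nabla\varphi_t\|\le1$ on $\mathcal X$, and
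$$\sum_{t=1}^T\varepsilon_t^2\le k,\qquad\varepsilon_t:=\sup_{\mathcal X}\|\nabla\varphi_t\|.$$
We call such a sequence *admissible*.

The model of Kamijima and Ito is the special case where $h_t=0$ in $k$ rounds and $\varphi_t=0$ in the others.

**Example 3.4** (Mini-batches). Let $f_t$ average $M$ differentiable, convex, 1-Lipschitz sample losses, of which a fraction $p_t$ are not $\alpha$-exp-concave. In logistic regression, these are the samples with large feature norm. A nonnegative combination of $\alpha$-exp-concave functions with total weight at most one is $\alpha$-exp-concave. The sequence is therefore admissible with $k=\sum_tp_t^2$. One bad sample per batch gives $k=T/M^2$, whereas counting whole rounds may give $k=T$.

## 4 Regret Lower Bounds

We begin with the standard bound, which holds under any feedback. Appendix A.1 proves it in our normalization.

**Proposition 4.1.** *If $T\ge Cd^4/\alpha^4$ and $k\le T$, every algorithm has $\mathbb ER_T\ge c(\frac d\alpha\log T+\sqrt k)$ on some admissible sequence, even if it observes $h_t$ and $\varphi_t$ after each round.*

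### 4.1 Vulnerability of Deterministic Algorithms

**Theorem 4.2.** *Let $d\ge4$, $k\ge C$ and $T\ge Ckd$. Every deterministic first-order algorithm has, on some admissible sequence,*
$$R_T\ge c\min\Big\{k,\sqrt{kd\log\tfrac T{kd}}\Big\}.$$

*Proof.* We choose the gradients first and fit losses to them afterwards. Set
$$d'=d-3,\qquad V=\frac k{2048},\qquad\lambda=\log\frac T{kd},\qquad\beta=\min\Big\{1,\sqrt{\frac{d'\lambda}{4V}}\Big\}.$$
Draw $u'$ uniformly from the ball of radius $1/2$ in $\mathbb R^{d'}$. Let $i_t$ cycle through $1,\dots,d'$, and put $\rho_t=(x_{t,i_t}-u'_{i_t})/16$. Give the algorithm the gradient $g_t=s_te_{i_t}/16$, where $s_t=\pm1$ with conditional probabilities $(1\pm\beta\rho_t)/2$. Write $r_t=s_t\rho_t$.

Consider the event $E=\{\sum_{t\le T}\rho_t^2\le V\}$. Let $\bar x_i$ be the average of $x_{t,i}$ over the rounds with $i_t=i$. On $E$ we have $\|u'-\bar x\|^2\le512Vd'/T$. Under the law $\mathbb P_0$ with fair signs, $\bar x$ is independent of $u'$, so comparing volumes gives $\mathbb P_0(E)\le e^{-d'\lambda/2}$.

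The likelihood ratio is $\prod_t(1+\beta r_t)$, and $\prod_t(1+\beta r_t)^2/(1+\beta^2\rho_t^2)$ has mean one under $\mathbb P_0$. By Cauchy–Schwarz,
$$\mathbb P(E)\le\big(e^{\beta^2V}\mathbb P_0(E)\big)^{1/2}\le e^{-d'\lambda/8}\le\tfrac12 .$$

Let $\tau\le T$ be the last time with $\sum_{t\le\tau}\rho_t^2\le V$. Given $u'$, the event $\{t\le\tau\}$ is determined before $s_t$ is drawn. Since $\rho_t^2\le1/64$,
$$\mathbb E\sum_{t\le\tau}r_t=\beta\,\mathbb E\sum_{t\le\tau}\rho_t^2\ge\frac\beta2\Big(V-\frac1{64}\Big)\ge\frac{\beta V}4 .$$
Fix $u'$ and signs that attain this bound.

We use the last three coordinates to keep the comparator away from the learner. If $u''$ is uniform in the ball of radius $1/2$ in $\mathbb R^3$, then $\mathbb E\|u''-b\|^{-2}\le\mathbb E\|u''\|^{-2}=12$ for every $b$. Hence some $u=(u',u'')\in\mathcal X$ differs from every $x_t$ and satisfies
$$\sum_{t\le\tau}\frac{r_t^2}{\|x_t-u\|^2}\le12V\le k. \tag{1}$$

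Note that $r_t=\langle g_t,x_t-u\rangle$. Let $b_t$ be the orthogonal projection of $g_t$ onto the span of $x_t-u$. Define
$$f_t(x)=h_{g_t-b_t,\,x_t}(x)+\langle b_t,x-x_t\rangle\quad(t\le\tau),\qquad f_t=0\quad(t>\tau).$$
This sequence is admissible by Lemma 3.2 and (1). For $t\le\tau$ we have $\nabla f_t(x_t)=g_t$, so the algorithm reproduces the same decisions. Also $f_t(x_t)=0$ and $f_t(u)=-r_t$. Thus $R_T\ge\beta V/4$. ∎

### 4.2 General Lower Bounds

The preceding losses were fitted to the learner's decisions. Against a randomized learner, they must be uninformative at every point it is likely to choose.

**Theorem 4.3.** *Let $T\ge Cd^{10}/\alpha^4$ and $k\le T$. Every randomized first-order algorithm has, on some fixed admissible sequence,*
$$\mathbb ER_T\ge c\min\Big\{\sqrt{kd},\ \frac{d^2}{\alpha\log T}\Big\}.$$

The construction has two ingredients. The first is a convex function that vanishes at a hidden point $w$ but agrees with a quadratic on a large region. For $\|w\|\le2$, let $\hat w=w/\|w\|$, or any fixed unit vector if $w=0$. Set
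$$P=I-\hat w\hat w^\top,\qquad q(y)=\|y\|^2-\tfrac12\|Py\|^2,\qquad\Psi_w(y)=\min_{0\le s\le1/2}\frac{q(y-2sw)}{1-s}.$$

**Lemma 4.4.** *The function $\Psi_w$ is convex, differentiable and nonnegative. It satisfies $\Psi_w(w)=0$, and $\|\nabla\Psi_w(y)\|\le16$ for $\|y\|\le2$. If*
$$\langle y,w\rangle\le\|y\|^2/8, \tag{2}$$
*then $\Psi_w(y)\ge\|y\|^2/2$ and $\nabla\Psi_w(y)=2y-Py$.*

*Proof.* The minimized expression is a perspective of the convex function $q$ composed with an affine map. It is jointly convex in $(y,s)$, so $\Psi_w$ is convex.

Fixing a minimizing $s$ gives a smooth majorant that touches $\Psi_w$ at $y$. Hence $\Psi_w$ is differentiable there, with gradient $\nabla q(y-2sw)/(1-s)$. This gives the gradient bound, and $s=1/2$ gives $\Psi_w(w)=0$.

The derivative in $s$ at zero is $q(y)-4\langle y,w\rangle$. Since $q(y)\ge\|y\|^2/2$, condition (2) makes $s=0$ a minimizer. ∎

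The second ingredient is the noise distribution
$$p(g)\propto(1+\|g\|^2)^{-(d+6)/2}.$$
This is the law of a standard Gaussian vector divided by an independent $\sqrt{\chi_6^2}$. In particular, $\mathbb Egg^\top=I/4$ and $\mathbb E\|g\|^4=d(d+2)/8$. Its classical Stein kernel $\nu(g)=(1+\|g\|^2)/(d+4)$ satisfies $\nabla(\nu p)=-gp$ and $\mathbb E\nu=1/4$.

Fix a sufficiently small absolute constant $c_0$. For $0<\sigma\le c_0/(10d)$, put
$$\kappa=4\alpha\sigma,\qquad\Lambda=\frac{c_0}{\sigma\sqrt d}.$$
Given $\mu,\mu+w\in\mathcal X$, define a distribution $\mathcal D(\mu,w)$ of losses $f=h+\varphi$ as follows. Draw $g\sim p$. If $\|g\|>\Lambda$, set $h=\varphi=0$. Otherwise, writing $y=x-\mu$ and $z=\langle g,\hat w\rangle$, set
$$h=h_{\sigma Pg,\,\mu},\qquad\varphi(x)=\sigma z\langle\hat w,y\rangle+\sigma\kappa\Big[\tfrac12(1+z^2)\|Py\|^2+6\nu(g)\Psi_w(y)\Big].$$
We compare the observed gradient with the following density, which does not involve $w$:
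$$p_y(g)=p(g)\big(1+12\kappa\langle g,y\rangle\mathbf 1\{\|g\|\le2\Lambda\}\big).$$
For $\|y\|\le2\sqrt d$, it integrates to one by symmetry and lies between $p/2$ and $2p$.

**Lemma 4.5.** *Let $f\sim\mathcal D(\mu,w)$, $x\in\mathcal X$ and $y=x-\mu$.*

*(a) The function $h$ is $\alpha$-exp-concave, $\varphi$ is convex, $\|\nabla h\|+\|\nabla\varphi\|\le1$ on $\mathcal X$, and $\mathbb E\sup_{\mathcal X}\|\nabla\varphi\|^2\le C\sigma^2$.*

*(b) The expectation $\mathbb E[f(x)-f(\mu+w)]$ is nonnegative. Under (2), it is at least $\alpha\sigma^2\|y\|^2$.*

*(c) Under (2), the squared Hellinger distance between $p_y$ and the law of $\nabla f(x)/\sigma$ is at most $Cd^4\sigma^4$.*

*Proof.* (a) Lemma 3.2 applies to $h$, and Lemma 4.4 shows that $\varphi$ is convex. On $\{\|g\|\le\Lambda\}$,
$$\|\nabla\varphi\|\le\sigma|z|+4\sigma^2(2+2z^2+96\nu(g))\le Cc_0 .$$
The moment bound follows because $\mathbb Ez^4$ and $\mathbb E\nu^2$ are bounded by constants.

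(b) On the same event, $f(x)$ is $\sigma\langle g,y\rangle$ plus nonnegative terms, all of which vanish at $y=w$. The linear term has mean zero by symmetry. Since $\Lambda\ge10\sqrt d$, the fourth moment bound gives $\mathbb E[\nu(g)\mathbf 1\{\|g\|\le\Lambda\}]\ge1/8$. Now use $\Psi_w(y)\ge\|y\|^2/2$.

(c) For $\|g\|\le\Lambda$, we have $\nabla f(x)/\sigma=g+\kappa X(g)$, where
$$X(g)=\underbrace{\langle g,Py\rangle Pg+(1+z^2)Py}_{X_1(g)}+6\nu(g)(2y-Py).$$
Direct calculation gives
$$\operatorname{div}X_1=d\langle g,Py\rangle,\qquad\langle g,X_1\rangle=(1+\|g\|^2)\langle g,Py\rangle .$$
Since $\nabla\log p=-(d+6)g/(1+\|g\|^2)$ and $\nabla(\nu p)=-gp$, the dependence on $w$ cancels:
$$-\frac{\operatorname{div}(pX)}p=6\langle g,Py\rangle+6\langle g,2y-Py\rangle=12\langle g,y\rangle. \tag{3}$$

It remains to control the second-order error. Write $\omega=1+\|g\|^2$. Then $\|X\|\le C\omega$ and $\|DX\|\le C\sqrt\omega$. On the ball $\|g\|\le\Lambda$ we have $d\kappa^2\omega\le Cc_0^2$. For small $c_0$, this implies $\kappa\|DX\|\le1/2$ and $\kappa\|X\|\le\sqrt\omega/4$.

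Consequently, $g\mapsto g'=g+\kappa X(g)$ is injective on this ball. Its image lies in the ball of radius $2\Lambda$ and, by the contraction principle, contains the ball of radius $\Lambda/2$. On the image, its density is
$$\tilde p(g')=p(g)/\det(I+\kappa DX(g)).$$
Between $g$ and $g'$ we have $\|\nabla^2\log p\|\le Cd/\omega$. Expanding $\log p$ and $\log\det$, and using (3), gives
$$\log\frac{\tilde p(g')}{p(g')}=12\kappa\langle g,y\rangle+O(d\kappa^2\omega).$$
The right side is bounded. Exponentiating, and replacing $g$ by $g'$ in the linear term, yields
$$|\tilde p(g')-p_y(g')|\le Cd\kappa^2\omega\,\tilde p(g').$$
The image therefore contributes at most $Cd^2\kappa^4\mathbb E\omega^2\le Cd^4\sigma^4$ to the squared Hellinger distance. The remaining masses, including the atom produced by $f=0$, total at most
$$3\,\mathbb P(\|g\|>\Lambda/2)\le Cd^2/\Lambda^4\le Cd^4\sigma^4.\qquad∎$$

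*Proof of Theorem 4.3.* For a sufficiently small absolute constant $c_1$, let
$$m=\big\lfloor c_1\min\{\alpha\sqrt{k/d},\ d/\log T\}\big\rfloor .$$
If $m=0$, the claimed bound is $O(d/\alpha)$ and follows from Proposition 4.1. Assume $m\ge1$, so that $d\ge(\log T)/c_1$ and $k\ge2$. It suffices to force expected regret $cmd/\alpha$ on a random admissible sequence. By averaging over the learner's random seed, we may take the learner to be deterministic.

Set $T_0=\lfloor T/m\rfloor$ and $r=1/(10\sqrt m)$. Choose $\sigma$ so that $T_0\kappa^2r^2=d/432$. Then
$$\sigma^2\le\frac{2d^3}{\alpha^2T},\qquad mT_0\sigma^2\le c_1^2k. \tag{4}$$
In particular, $\sigma\le c_0/(10d)$.

*The instance.* Draw $v_1,\dots,v_m$ independently and uniformly from $\{\pm r/\sqrt d\}^d$. Put
$$\mu_j=v_1+\dots+v_j,\qquad u=\mu_m,\qquad w_j=u-\mu_j.$$
By Doob's inequality, the walk stays in $\mathcal X$ with probability at least $1-mr^2=0.99$. If it does not, all losses are zero. Otherwise there are $m$ phases of $T_0$ rounds, and phase $j$ uses independent losses from $\mathcal D(\mu_j,w_j)$. Any remaining losses are zero.

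To enforce the budget, replace $f_t$ by zero whenever $\sum_{s<t}\varepsilon_s^2>k-1$. The sequence is then always admissible. By Lemma 4.5(a), (4) and Markov's inequality, a replacement occurs with probability at most $Cc_1^2\le0.01$.

For a round $t$ in phase $j$, write $y_t=x_t-\mu_j$. Call the round *good* if
$$\|y_t\|\ge r/4\quad\text{and}\quad\langle y_t,w_j\rangle\le\|y_t\|^2/8 .$$

*An ideal experiment.* Suppose that, for every realization of the walk, the learner instead receives $\sigma$ times a sample from $p_{y_t}$. We show that all rounds are good with probability at least $0.98$.

Condition on the history before phase $j$. As a reference law, generate the feedback of this phase from $p_{x_t-\mu_{j-1}}$. The decisions are then independent of $v_j$. If $\|y_t\|<r/4$, the signs of $x_t-\mu_{j-1}$ and $v_j$ differ in fewer than $d/16$ coordinates. By Hoeffding's inequality, this happens somewhere in the phase with reference probability at most $Te^{-d/3}$.

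In each round, the $\chi^2$-divergence of the ideal feedback from the reference feedback is at most
$$2(12\kappa)^2\,\mathbb E_{g\sim p}\langle g,v_j\rangle^2=72\kappa^2r^2.$$
The likelihood ratio of the phase thus has second moment at most $e^{d/6}$. By Cauchy–Schwarz and a union bound over phases, the first condition of goodness fails somewhere with probability at most $m\sqrt T\,e^{-d/12}\le0.01$.

In the ideal experiment, $w_j$ is independent of every $y_t$ in phase $j$. Hoeffding's inequality gives
$$\mathbb P\big(\langle y_t,w_j\rangle>r\|y_t\|/32\big)\le e^{-d/(2048m)}\le0.01/T .$$
Outside these events, the first condition implies the second.

*Return to the real experiment.* Fix a walk that stays in $\mathcal X$. Stop both the ideal experiment and the real experiment without replacements at the first round that is not good, before its feedback. Until then, their conditional feedback laws have squared Hellinger distance at most $\delta=Cd^4\sigma^4$.

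Multiplying Hellinger affinities round by round shows that the stopped transcripts have total variation distance at most
$$C\sqrt{T\delta}\le C\sqrt{d^{10}/(\alpha^4T)}\le0.01 .$$
Hence, with probability at least $0.95$, the walk stays in $\mathcal X$, no loss is replaced, and every round is good.

Given the walk and the earlier losses, it is determined whether round $t$ is good and whether its loss is replaced. Applying Lemma 4.5(b) conditionally, with comparator $u$, gives
$$\mathbb ER_T\ge0.95\,mT_0\,\alpha\sigma^2r^2/16\ge c\,md/\alpha .\qquad∎$$

**Remark 4.6.** Observing $f_t(x_t)$ as well does not help. In Theorem 4.2, these values are zero. In Theorem 4.3, add to each $h_t$ an independent constant drawn uniformly from a sufficiently long interval.

## 5 Regret Upper Bounds by Universal Algorithms

We first extend the argument of Kamijima and Ito for MetaGrad. Write $r_t=\langle\nabla f_t(x_t),x_t-u\rangle$ and $V=\sum_tr_t^2$. MetaGrad is deterministic and first-order. For convex losses with gradient norm at most one, it guarantees
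$$\sum_tr_t\le C\big(\sqrt{Vd\log T}+d\log T\big)$$
for every $u\in\mathcal X$ (van Erven and Koolen 2016).

**Proposition 5.1.** *On every admissible sequence, MetaGrad has $R_T=O(\frac d\alpha\log T+\sqrt{kd\log T})$.*

*Proof.* We have $\langle\nabla h_t(x_t),x_t-u\rangle^2\ge r_t^2/2-4\varepsilon_t^2$. For the optimal $u$ and any $0<\gamma\le\alpha/4$, Lemma 3.1 gives
$$R_T\le\sum_tr_t-\frac\gamma4V+2\gamma k\le\frac{Cd\log T}\gamma+2\gamma k .$$
Optimize over $\gamma$. ∎

For large $k$, randomization improves this bound. Set
$$n=d+1,\quad L=9\sqrt{\log T},\quad N=T^{16},\quad\mathcal X'=(1-1/T)\mathcal X,\quad\iota=\operatorname{dist}(\cdot,\mathcal X'),$$
and let $\mathcal C=\{\lambda(1,x):\lambda\ge0,\ x\in\mathcal X'\}\subset\mathbb R^n$.

The algorithm takes *real* steps, which play a round, and *virtual* steps, which shrink its sampling distribution into $\mathcal X$. We write $\mathbb E_s$ for expectation given the history before step $s$.

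**Algorithm 1.** Run epochs with $\eta=\frac1{4L},\frac1{8L},\dots$ until all $T$ rounds are played. If $\eta<1/T$, play $0$ in all remaining rounds. Start each epoch with $\theta_1=0$ and $B_1=n^2I_n$, and write $A_s=B_s+n^2I_n$. Step $s$ is as follows.

1. Let $z_s$ maximize $\langle\theta_s,z\rangle-\frac12\|z\|_{A_s}^2$ over $\mathcal C$. Write $z_s$ as a multiple of $(1,\mu_s)$, taking $\mu_s=0$ if $z_s=0$. Put $J_s=(-\mu_s\ \ I_d)$ and $S_s=J_sB_s^{-1}J_s^\top$.
2. Draw $\xi_s\sim\mathcal N(0,I_d)$ and put $y_s=S_s^{1/2}\xi_s$.
   - If $\mathbb E_s\iota(\mu_s+y_s)\le T^{-5}$, the step is real. Play $\mu_s+y_s$ if it lies in $\mathcal X$, and $\mu_s$ otherwise. Let $\ell_s$ be this round's loss.
   - Otherwise the step is virtual, and $\ell_s=\iota/\sqrt N$.
3. The step *fails* if $\|\xi_s\|>L\sqrt d$, or if it is real and $\mu_s+y_s\notin\mathcal X$. Set $g_s=0$ on failure, and $g_s=\nabla\ell_s(\mu_s+y_s)$ otherwise.
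4. Solve $S_s\hat H_s+\hat H_sS_s=g_sy_s^\top+y_sg_s^\top$ for $\hat H_s$. Update
$$\theta_{s+1}=\theta_s-J_s^\top g_s,\qquad B'_s=B_s+\eta J_s^\top\hat H_sJ_s,\qquad B_{s+1}=B'_s+\beta_sI_n,$$
where $\beta_s\ge0$ is the least value for which $\operatorname{tr}B_{s+1}^{-1}\le1/n$.
5. Put $Z_s=\eta S_s^{1/2}\hat H_sS_s^{1/2}$. End the epoch if the game is over, if $s=N$, or if
$$Y_s:=\sum_{i\le s}\|J_i^\top g_i\|_{A_i^{-1}}^2\ge(\eta L)^{-2}\quad\text{or}\quad U_s:=\sum_{i\le s}\|Z_i\|_F^2\ge n .$$

**Theorem 5.2.** *On every fixed admissible sequence, Algorithm 1 has*
$$\mathbb ER_T=O\Big(\frac{d^2}\alpha\log^3T+\sqrt k\,\log^{3/2}T\Big).$$

We use two lemmas, proved in Appendices A.2 and A.3. The first turns smoothed curvature into a negative regret term. The second bounds the estimator in step 4.

**Lemma 5.3.** *Let $\ell$ be convex and 2-Lipschitz on $\mathbb R^d$. Let $y\sim\mathcal N(0,S)$ with $S\succ0$, and let $H$ be the Hessian of $\mathbb E\ell(\cdot+y)$ at $\mu$. Then $\mathbb E\ell(\mu+y)-\ell(\mu)\le\operatorname{tr}(SH)$. Moreover, if $\|v\|\le2$, $Q>0$ and $Q\ge\|v\|_{S^{-1}}^2$, then*
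$$\mathbb E\ell(\mu+y)-\ell(\mu+v)\le-\langle\mathbb E\nabla\ell(\mu+y),v\rangle-\frac{v^\top Hv}{L\sqrt Q}+3\operatorname{tr}(SH)+Ce^{-L^2/4}.$$

**Lemma 5.4.** *Let $S\succ0$ and $y=S^{1/2}\xi$. The solution of $S\hat H+\hat HS=gy^\top+yg^\top$ is symmetric and linear in $g$. It satisfies*
$$\|S^{1/2}\hat HS^{1/2}\|_F\le\min\{\|g\|\|y\|,\ 2\|g\|_S\|\xi\|\},\qquad|v^\top\hat Hv|\le2\|g\|\|\xi\|\|v\|\|v\|_{S^{-1}} .$$

*Proof of Theorem 5.2.* Since $R_T\le2T$, we may assume $T\ge\max\{n,C\}$. Let $u\in\mathcal X'$ be the optimal comparator scaled by $1-1/T$. This changes the regret by at most one.

Extend $h_t$ and $\varphi_t$ convexly to $\mathbb R^d$, with Lipschitz constants $1$ and $\varepsilon_t$. Each $\ell_s$ is then convex and 2-Lipschitz on $\mathbb R^d$. Let $H_s$ be its smoothed Hessian, as in Lemma 5.3.

Consider one epoch with $\eta\ge1/T$, conditionally on the past. Let $\tau$ be its last step. Sums below run over $s\le\tau$. Put $\mathcal H=\mathbb E\sum\operatorname{tr}(S_sH_s)$.

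*Step 1: basic estimates.* Since $\|J_s\|^2\le2$, we have $\operatorname{tr}S_s\le2/n$. Also $\|g_s\|\le1$, so Lemma 5.4 gives $\|Z_s\|_F\le\sqrt2\eta L\le1/2$. The matrices $Z_s$ and $B_s^{-1/2}(B'_s-B_s)B_s^{-1/2}$ have the same nonzero eigenvalues. Thus $B'_s\succeq B_s/2$, and the algorithm is well defined. The definition of $S_s$ also implies
$$\|J_sz\|_{S_s^{-1}}\le\|z\|_{B_s}\qquad(z\in\mathbb R^n). \tag{5}$$

Let $\pi_s$ be the conditional probability of failure. Outside $\mathcal X$ we have $\iota\ge1/T$, so
$$\pi_s\le2de^{-L^2/2}+T^{-4}\mathbf 1\{s\text{ is real}\},\qquad\sum\sqrt{\pi_s}\le2/T .$$
Stein's identity gives $\mathbb E_s[\nabla\ell_s(\mu_s+y_s)y_s^\top]=H_sS_s$. Without failures, $\hat H_s$ would therefore have mean $H_s$. By Lemma 5.4 and Cauchy–Schwarz, for $\|v\|\le2$,
$$|\operatorname{tr}(S_s(\mathbb E_s\hat H_s-H_s))|\le2\sqrt{d\pi_s},\qquad|v^\top(\mathbb E_s\hat H_s-H_s)v|\le8\sqrt{d\pi_s}\,\|v\|_{S_s^{-1}}. \tag{6}$$
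Failures also change the mean of $g_s$ and the expected loss played by at most $2\sqrt{\pi_s}$ each.

*Step 2: total curvature.* Lemma 5.4, (5) and $\beta_s\le n^2$ give $\|B_{s+1}\|\le\|B_s\|+n\|B_s\|^{1/2}+n^2$. Hence $\|B_s\|\le n^2s^2$, and
$$\log\det B_{\tau+1}-\log\det B_1\le2n\log(N+1)\le nL^2 .$$
On the other hand,
$$\log\det B_{s+1}-\log\det B_s\ge\operatorname{tr}Z_s-\|Z_s\|_F^2+\beta_s/n .$$
Here we used $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, concavity of $\log\det$, and $\operatorname{tr}B_{s+1}^{-1}=1/n$ whenever $\beta_s>0$. Since $U_\tau\le n+1$, taking expectations and using (6) yields
$$\eta\mathcal H+\frac1n\mathbb E\sum\beta_s\le2nL^2. \tag{7}$$

*Step 3: regret of the epoch.* Define
$$\bar u=(1,u),\quad v_s=J_s\bar u=u-\mu_s,\quad Q_s=\|\bar u\|_{A_s}^2,\quad\Gamma=\mathbb E\sum\frac{v_s^\top H_sv_s}{\sqrt{Q_s}} .$$
We have $Q_1\le4n^2$ and, by (5), $Q_s\ge\max\{n^2,\|v_s\|_{S_s^{-1}}^2\}$. Concavity of the square root gives
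$$\sqrt{Q_{s+1}}-\sqrt{Q_s}\le\frac{\eta\,v_s^\top\hat H_sv_s}{2\sqrt{Q_s}}+\frac{\beta_s}n .$$
Together with (6) and (7), this implies
$$\mathbb E\sqrt{Q_{\tau+1}}\le\eta\Gamma/2+CnL^2. \tag{8}$$

Let $\Phi_s$ be the maximum value in step 1 of the algorithm. For $z\in\mathcal C$, put $\Delta=z-z_s$. Optimality of $z_s$, the identity $J_sz_s=0$, and $B'_s\succeq B_s/2$ give
$$\langle\theta_{s+1},z\rangle-\tfrac12\|z\|_{A_{s+1}}^2\le\Phi_s-\langle J_s^\top g_s,\Delta\rangle-\tfrac12\|\Delta\|_{B'_s+n^2I}^2\le\Phi_s+\|J_s^\top g_s\|_{A_s^{-1}}^2 .$$
Thus $\Phi_{\tau+1}\le Y_\tau\le2(\eta L)^{-2}$. Maximizing along the ray through $\bar u$ shows that
$$-\sum\langle g_s,v_s\rangle=\langle\theta_{\tau+1},\bar u\rangle\le\sqrt{2\Phi_{\tau+1}Q_{\tau+1}}\le\frac2{\eta L}\sqrt{Q_{\tau+1}} .$$
Virtual steps have nonnegative regret against $u$, so we may include them. By Lemma 5.3, (7) and (8), the expected regret of the epoch is at most
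$$\frac2{\eta L}\mathbb E\sqrt{Q_{\tau+1}}-\frac\Gamma L+3\mathcal H+C\le\frac{CnL^2}\eta. \tag{9}$$

*Step 4: restarts.* Write $g_s=a_s+b_s$ as follows. On a real step that does not fail, $a_s$ and $b_s$ are the gradients of $h_t$ and $\varphi_t$. On other steps, $a_s=0$. The norms $\|b_s\|$ have predictable upper bounds whose squares sum to at most $k+1$.

In the sense of distributions, $\nabla^2h_t\succeq\alpha\nabla h_t\nabla h_t^\top$ inside $\mathcal X$, and both extended functions have positive semidefinite Hessians everywhere. Integrating against the Gaussian density gives
$$\mathbb E_s\|a_s\|_{S_s}^2\le\operatorname{tr}(S_sH_s)/\alpha .$$
For $Y_\tau$, use $A_s\succeq B_s$ on $a_s$ and $A_s\succeq n^2I$ on $b_s$. For $U_\tau$, use the second Frobenius bound of Lemma 5.4 on $a_s$ and the first on $b_s$. This gives
$$\mathbb EY_\tau\le\frac{2\mathcal H}\alpha+\frac{4(k+1)}{n^2},\qquad\mathbb EU_\tau\le\eta^2\Big(\frac{8dL^2\mathcal H}\alpha+\frac{4(k+1)}n\Big).$$
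For a small enough constant $c$, let
$$\eta^*=c\min\Big\{\frac\alpha{nL^4},\ \frac n{L\sqrt{k+1}}\Big\}.$$
If $\eta\le\eta^*$, then (7) and Markov's inequality show that each of $Y_\tau$ and $U_\tau$ reaches its threshold with probability at most $1/12$.

By Lemma 5.3, each virtual step has $\operatorname{tr}(S_sH_s)\ge T^{-13}$. The expected number of virtual steps is therefore at most $T^{13}\mathcal H\le2L^2T^{15}$. Hence $\tau=N$ has probability at most $4L^2/T\le1/12$.

An epoch with $\eta\le\eta^*$ is thus the last with probability at least $3/4$. The fallback for $\eta<1/T$ finishes the game and also obeys the bound $CnL^2/\eta$. Summing (9) over epochs gives $\mathbb ER_T\le CnL^2/\eta^*$, as claimed. ∎

**Corollary 5.5.** *Under the conditions in Table 1, the minimax regret of deterministic first-order algorithms is $\Theta(\frac d\alpha\log T+\sqrt{kd\log T})$. That of randomized first-order algorithms is*
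$$\tilde\Theta\Big(\frac d\alpha+\min\Big\{\sqrt{kd},\frac{d^2}\alpha\Big\}+\sqrt k\Big).$$

*Proof.* In the deterministic case, Proposition 5.1 is matched by Theorem 4.2 when $k\ge Cd\log T$, and by Proposition 4.1 otherwise. In the randomized case, run whichever of MetaGrad and Algorithm 1 has the smaller bound for the given parameters. Proposition 4.1 and Theorem 4.3 give the matching lower bound. ∎

## 6 Regret Upper Bounds Given Additional Information

Suppose that the learner knows $k$ and $\alpha$, and observes $a_t=\nabla h_t(x_t)$ and $b_t=\nabla\varphi_t(x_t)$ separately. In Example 3.4, this means summing the gradients of good and bad samples separately. Following the modified Newton step of Kamijima and Ito, set $\gamma=\alpha/4$ and
$$A_t=\sqrt{k+1}\,I+\gamma\sum_{s\le t}a_sa_s^\top,\qquad x_{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\big\|x-x_t+A_t^{-1}(a_t+b_t)\big\|_{A_t}.$$

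**Proposition 6.1.** *On every admissible sequence, this algorithm has $R_T=O(\frac d\alpha\log T+\sqrt k)$.*

*Proof.* Lemma 3.1 and nonexpansiveness of the projection give
$$2(f_t(x_t)-f_t(u))\le\|a_t+b_t\|_{A_t^{-1}}^2+\|x_t-u\|_{A_{t-1}}^2-\|x_{t+1}-u\|_{A_t}^2 .$$
We have $\gamma\|a_t\|_{A_t^{-1}}^2\le\log\det A_t-\log\det A_{t-1}$ and $\|b_t\|_{A_t^{-1}}^2\le\varepsilon_t^2/\sqrt{k+1}$. Summing yields $R_T\le(d/\gamma)\log(1+T)+3\sqrt{k+1}$. ∎

Together with Proposition 4.1, this proves the last row of Table 1.

## 7 Conclusion

Under partial contamination and for long enough horizons, the gradient-only bound of Kamijima and Ito is optimal for deterministic algorithms. Up to logarithms, it is also optimal for randomized algorithms until $k$ reaches $d^3/\alpha^2$. Beyond that point randomization helps, and from $k=d^4/\alpha^2$ onward it makes up for the missing information, again up to logarithms.

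Our results do not determine the logarithmic factors for randomized algorithms, their rate at horizons below $d^{10}/\alpha^4$, or the exact rate for whole-round contamination. We also made no attempt to make Algorithm 1 computationally practical.

## A Missing Proofs

### A.1 Proof of Proposition 4.1

Use $\lfloor k\rfloor$ losses $\pm\langle e_1,x\rangle$ with independent fair signs, followed by zero losses. Khintchine's inequality gives expected regret at least $c\sqrt{\lfloor k\rfloor}$.

For the other term, draw the coordinates of $u$ independently on $[-d^{-1/2},d^{-1/2}]$, with density proportional to $\cos^2(\pi\sqrt d\,u_i/2)$. This prior has Fisher information $\pi^2d$ per coordinate. Let $i_t$ cycle through the coordinates, draw a sign $s_t$ with mean $-\alpha u_{i_t}/2$, and set $f_t=h_{s_te_{i_t}/8,\,0}$. The expected regret in round $t$ against $u$ is $\frac\alpha{32}\mathbb E(x_{t,i_t}-u_{i_t})^2$.

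The van Trees inequality bounds the mean squared error from below by the reciprocal of the sum of the prior and expected sample Fisher informations (Gill and Levit 1995). Each sign carries information at most $\alpha^2$ about its own coordinate. Hence
$$\mathbb ER_T\ge\frac{\alpha d}{32}\sum_{j=0}^{\lfloor T/d\rfloor-1}\frac1{\pi^2d+\alpha^2j}\ge\frac d{32\alpha}\log\Big(1+\frac{\alpha^2\lfloor T/d\rfloor}{\pi^2d}\Big)\ge\frac{cd}\alpha\log T .$$
Take the larger of the two bounds. ∎

### A.2 Proof of Lemma 5.3

Both claims are unchanged when an affine function is subtracted from $\ell$. Let $g_0$ be a subgradient at $\mu$, and put
$$\phi(y)=\ell(\mu+y)-\ell(\mu)-\langle g_0,y\rangle,\qquad\psi(y)=\langle\nabla\phi(y),y\rangle .$$
Then $\phi$ is 4-Lipschitz and $0\le\phi\le\psi$ almost everywhere. Stein's identity gives $\mathbb E\psi(y)=\operatorname{tr}(SH)$, which proves the first claim.

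Put $D=\phi(v)-\langle\nabla\phi(y),v\rangle$. We have $|D|\le16$ and, by convexity, $D+\psi(y)\ge0$. The variable
$$\zeta=\frac{\langle S^{-1}y,v\rangle}{L\sqrt Q}$$
is centered Gaussian with variance at most $L^{-2}$. When $|\zeta|\le1$,
$$(1+\zeta)D+2\psi(y)\ge(1+\zeta)(D+\psi(y))\ge0 .$$
Otherwise the left side is at least $-16(1+|\zeta|)$. Taking expectations and applying Stein's identity again gives
$$\phi(v)-\langle\mathbb E\nabla\phi(y),v\rangle-\frac{v^\top Hv}{L\sqrt Q}+2\operatorname{tr}(SH)\ge-Ce^{-L^2/4}.$$
Combine this with $\mathbb E\phi(y)\le\operatorname{tr}(SH)$. ∎

### A.3 Proof of Lemma 5.4

In an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i$,
$$\hat H_{ij}=\frac{g_iy_j+g_jy_i}{\lambda_i+\lambda_j}.$$
Thus $S^{1/2}\hat HS^{1/2}=W+W^\top$, where $W_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}g_iy_j$. The fraction is at most $1/2$ and at most $\sqrt{\lambda_i/\lambda_j}$. These bounds give $\|W\|_F\le\frac12\|g\|\|y\|$ and $\|W\|_F\le\|g\|_S\|\xi\|$, respectively. Finally,
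$$|v^\top\hat Hv|\le2\sum_i|v_ig_i|\sum_j\frac{|v_jy_j|}{\lambda_j}\le2\|v\|\|g\|\,\|v\|_{S^{-1}}\|\xi\| .\qquad∎$$
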